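# Hybrid Reinforcement Learning from Undated Observations: An Exact Threshold for State Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Bagnell and Singh (2024) replace a reset model by a roll-in policy that matches offline states. Their guarantees need either the time step of every offline state or an interactive demonstrator, and they ask for a fully stationary algorithm. We determine how much survives when the data are undated frames pooled from videos of one stationary demonstrator.

Suppose videos have length $\lceil HU\rceil$, and let $\Delta(U)$ be the total variation distance between $U$ and its equilibrium distribution. Under admissibility and completeness, a stationary algorithm reaches matching error $\Delta(U)+\varepsilon$ with polynomially many episodes. Reaching $\Delta(U)-\varepsilon$ requires $2^{\Omega(H)}$ episodes, however many frames are given, although an exact match exists. Thus efficient matching to every accuracy is possible precisely when video lengths are memoryless.

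The weaker goal of covering the data, which suffices for policy optimization, is tractable for every length law. For videos of fixed length $H$, the best coverage factor at constant accuracy is $\widetilde\Theta(H)$.

## 1 Introduction

In hybrid reinforcement learning from observation alone, a learner receives offline states without actions and can run episodes from the initial distribution. The FOOBAR algorithm of Song et al. (2024) has two phases. The forward phase learns a policy whose states match the data on a class of discriminators. The backward phase uses that policy in place of resets.

The forward phase works one time step at a time, so every offline state must carry a time stamp. The stationary variant in their Appendix D.2 instead asks the demonstrator for a next state at states visited by the learner. A collection of still frames provides neither resource.

We show that the cost of losing both is governed by the distribution of video lengths. It equals the distance between the time of a *last* frame and the time of a *random* frame. These two times have the same law for geometric lengths, which is the discounted setting, and in no other case.

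| Result | Offline access | Video length | Guarantee |
|---|---|---|---|
| Song et al., Theorem 5.1 | Time-stamped frames | Fixed | Error $\varepsilon$, non-stationary policy |
| Song et al., Appendix D.2 | Interactive | Geometric | Error $\varepsilon$, stationary policy |
| Theorems 1 and 3 | Undated frames | $\lceil HU\rceil$ | Polynomial above error $\Delta(U)$, exponential below |
| Theorems 2 and 4 | Undated frames | Fixed | Coverage factor $\widetilde\Theta(H)$ |

### 1.1 Contributions

- **An exact hardness threshold.** We prove an information-theoretic lower bound for the forward phase, with the sharp constant for every $U$. It holds against all history-dependent policies and stopping rules.
- **A fully stationary algorithm.** A no-regret method attains the threshold. In the discounted setting it removes the interactive demonstrator and still reaches any accuracy.
- **The price of covering.** With a quadratic penalty, the same method covers the data for every length law. For fixed lengths, its coverage factor is optimal in $H$ up to a logarithm.

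## 2 Related Work

**Learning from observation alone.** The forward phase of FOOBAR is the FAIL algorithm of Sun et al. (2019), which uses time stamps. Other guarantees rely on a model class (Kidambi et al., 2021) or linear dynamics (Moulin et al., 2025). Our algorithm follows the no-regret template of Ross et al. (2011) and the stationary algorithm of Song et al., both of which query the demonstrator. Swamy et al. (2023) use this template with resets to expert states. Viano et al. (2026) separate interactive from offline imitation when actions are observed and only the expert's value is realizable.

**Discounting and pooled data.** Jarboui and Perchet (2021) and Ahn et al. (2024) discuss the mismatch between discounted occupancies and undiscounted demonstrations. The latter give an example in which the two cannot be equal. That obstruction disappears when the learner may choose its stopping rule, as it may here. Our bounds concern the cost of finding a match that exists.

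**Lower-bound techniques.** Hiding a latent flag by randomly relabeling observations is an established device (Sekhari et al., 2021; Foster et al., 2022). Krishnamurthy et al. (2025) and Li (2026) use it for policy learning with resets. We combine it with a new construction that preserves exact completeness and turns the learner into a random walk. Comparing a law with its equilibrium distribution is standard in exponential approximation (Peköz and Röllin, 2011).

## 3 Preliminaries

We consider a finite stationary MDP with $A$ actions and initial distribution $P_0$. We write $\nu(g)=\mathbb E_{s\sim\nu}g(s)$, and $P^\pi g(s)$ for the expectation of $g$ one step after $s$ under $\pi$. The demonstrator $\pi^{\mathsf e}$ is stationary. Its state law at time $t\ge0$ is $d_t$, and $\mathcal T=P^{\pi^{\mathsf e}}$.

**Offline data.** A video records times $0,\dots,\ell-1$. The length $\ell\ge1$ is independent of the trajectory and has a known law with finite mean. The learner receives $n_{\mathsf{off}}$ independent frames from the pooled distribution

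$$\mu=\sum_{t\ge0}w_td_t,\qquad w_t=\frac{\Pr(\ell>t)}{\mathbb E\ell}.$$

Let $\Delta_\ell$ be the total variation distance between $w$ and the law of $\ell-1$.

For asymptotic statements, fix a random variable $U>0$ with mean one and take $\ell=\lceil HU\rceil$. With $S(x)=\Pr(U>x)$, define

$$\Delta(U)=\sup_{E\text{ Borel}}\Big[\int_ES(x)\,dx-\Pr(U\in E)\Big].$$

This vanishes exactly when $U$ has density $S$, that is, when $U$ is exponential. It equals $1/4$ when $U$ is uniform on $(0,2)$, and $1$ when $U$ is constant.

**Online access and goals.** We use the trace model: every episode starts from $P_0$, and may have any length. The learner returns a *roll-in procedure*, consisting of a possibly history-dependent policy and a stopping time for one episode. Let $\nu$ be the law of the state at which it stops. Given a class $\mathcal G$ of discriminators, its *matching error* is

$$\mathsf{IPM}_{\mathcal G}(\nu,\mu)=\max_{g\in\mathcal G}|\nu(g)-\mu(g)|.$$

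It is a *$(K,\varepsilon)$-cover* if $\mu(g)\le K\nu(g)+\varepsilon$ for all $g\in\mathcal G$. Running $\pi^{\mathsf e}$ until a time drawn from $w$ gives $\nu=\mu$.

If a stationary policy $\pi$ is stopped with probability $\lambda=1-\gamma$ before each action, the resulting law $\nu^\pi$ satisfies

$$\nu^\pi(g)=\lambda P_0(g)+\gamma\nu^\pi(P^\pi g).\tag{1}$$

## 4 Algorithm

The learner has a policy class $\Pi$. Let $\overline{\mathcal G}$ be the convex hull of $\mathcal G\cup(1-\mathcal G)\cup\{0\}$. For $g\in\overline{\mathcal G}$, set

$$\Phi_\pi(g)=\mu\big(g-\tfrac\beta2g^2\big)-k\,\nu^\pi(g).$$

**Algorithm 1.** The parameters are $\lambda,k,\beta,\tau,\rho$. For $r=1,2,\dots$:

1. Set $q_r(\pi)\propto\exp\big(2\rho\sum_{j<r}\hat u_j(\pi)\big)$ on $\Pi$, and $\pi_r(a\mid s)=\sum_\pi q_r(\pi)\pi(a\mid s)$.
2. Collect a batch of triples $(s,a,s')$ with $s\sim\nu^{\pi_r}$ and $a$ uniform.
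3. Let $g_r$ maximize the empirical version of $\Phi_{\pi_r}$ over $\overline{\mathcal G}$. If the maximum is at most $\tau$, return $\pi_r$.
4. Let $\hat u_r(\pi)$ be the batch average of $A\pi(a\mid s)g_r(s')$, clipped to $[0,1]$.

We use $\beta=0$ for matching and $\beta=1$ for covering. The demonstrator is never queried. The analysis instead compares $g_r$ with the competing discriminator $\mathcal Tg_r$.

## 5 Analysis

### 5.1 Admissibility and Completeness

We use the stationary forms of the two assumptions behind the forward guarantee of Song et al.

**Assumption 1 (Admissibility).** $\Pi$ is a finite class of stationary policies containing $\pi^{\mathsf e}$.

**Assumption 2 (Completeness).** $\mathcal G$ is a finite class of $[0,1]$-valued functions, and $\mathcal Tg\in\mathcal G$ for every $g\in\mathcal G$.

A *family* is a set of instances that satisfy both assumptions and share their states, actions, length law, $\Pi$ and $\mathcal G$. The learner knows the family.

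### 5.2 Hardness of the Forward Phase

**Theorem 1 (Matching).** Fix $U$ and $\varepsilon>0$. There are constants $A$ and $c>0$ with the following property. For all large $H$ and every $n_{\mathsf{off}}$, there is a family with length $\lceil HU\rceil$, $A$ actions, $\log|\Pi|=O(H)$ and $\log|\mathcal G|=O(H^2)$. Every learner using at most $2^{cH}$ episodes has, on some instance of this family and with probability at least $9/10$,

$$\mathsf{IPM}_{\mathcal G}(\nu,\mu)\ge\Delta(U)-\varepsilon.$$

All constants depend only on $U$ and $\varepsilon$.

**Theorem 2 (Covering).** There is a universal $c>0$ with the following property. Let $\ell\equiv H$ be large, let $1\le N\le2^{cH}$, and let $n_{\mathsf{off}}$ be arbitrary. There is a family with three actions, $\log|\Pi|=O(\log(NH))$ and $\log|\mathcal G|=O(H^4)$. For every learner using $N$ episodes, on some instance and with probability at least $9/10$, the output is not a $(K,1/4)$-cover for any

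$$K<\frac{cH}{\log(NH)}.$$

The proofs are in Appendix A. The demonstrator walks down a corridor, waits in a room during an interval $(x,x']$ of rescaled time, and walks back. We build the corridor so that pooled frames conceal the direction of travel. The learner then performs a random walk whose odds are the ratio of the two traffic volumes, $S(x)$ to $S(x')$.

With such corridors in series, gambler's ruin traps the learner in this room with probability about $S(x)-S(x')$. The data give the room mass $\int_x^{x'}S$. Summing the deficits gives $\Delta(U)$.

### 5.3 Performance Guarantee of the Stationary Algorithm

In this subsection, Assumptions 1 and 2 hold and $\varepsilon,\delta\in(0,1)$. Parameter choices and proofs are in Appendix B.

**Theorem 3 (Matching).** With probability $1-\delta$, Algorithm 1 returns a stationary $\pi$ with

$$\mathsf{IPM}_{\mathcal G}(\nu^\pi,\mu)\le\Delta_\ell+\varepsilon.$$

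It uses $O\big((\mathbb E\ell/\varepsilon)^2\log(2|\mathcal G|/\delta)\big)$ frames and $\widetilde O\big(A(\mathbb E\ell/\varepsilon)^4\log^2(2|\mathcal G||\Pi|/\delta)\big)$ episodes. For geometric $\ell$ we have $\Delta_\ell=0$. For $\ell=\lceil HU\rceil$ we have $\Delta_\ell\le\Delta(U)+1/H$.

**Theorem 4 (Covering).** Let $M$ be an integer with $\sum_{t\ge M}w_t\le\varepsilon/8$. With probability $1-\delta$, Algorithm 1 returns a stationary $\pi$ such that $\nu^\pi$ is a $(K,\varepsilon)$-cover with

$$K=\frac{4096M^2}{\varepsilon\,\mathbb E\ell}.$$

The numbers of frames and episodes, and the expected episode length, are polynomial in $M$, $A$, $1/\varepsilon$ and $\log(2|\mathcal G||\Pi|/\delta)$. For $\ell\equiv H$ we obtain $K=O(H/\varepsilon)$.

**Remark 1 (Sharpness).** For fixed $U$ and $\varepsilon$, all but $\varepsilon$ of $w$ lies in the first $O(H)$ steps. Importance sampling from uniform actions evaluates every policy in $\Pi$ on every discriminator with $A^{O(H)}\log(2|\Pi||\mathcal G|)$ episodes. The complexity at any fixed positive error below the threshold is therefore $2^{\Theta(H)}$. Given time-stamped samples, FAIL solves the same instances to any accuracy with polynomially many episodes.

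**Remark 2 (The backward phase).** Consider rewards in $[0,1]$ with discount $\gamma_0$, and normalize values to $[0,1]$. Let the comparator $\pi'$ have discounted occupancy at most $C\mu$. Suppose the backward phase returns $\hat\pi$ whose gap function $g=\max_aQ^{\hat\pi}(\cdot,a)-V^{\hat\pi}$ lies in $\mathcal G$ and has $\nu(g)\le\varepsilon_{\mathsf b}$. The performance difference lemma (Kakade and Langford, 2002) and Theorem 4 give

$$V^{\pi'}-V^{\hat\pi}\le\frac{C\mu(g)}{1-\gamma_0}\le\frac{C(K\varepsilon_{\mathsf b}+\varepsilon)}{1-\gamma_0}.$$

Song et al. use these two properties of $g$ in their analysis of Conservative Policy Iteration. Under the same conditions, both phases are now stationary and neither needs time stamps or an interactive demonstrator.

**Remark 3 (Imitation).** Take the room indicator in the proof of Theorem 2 as a known reward. In $H$ steps the demonstrator earns at least $H/2$, while the learned policy earns $O(\log(NH))$.

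## 6 Discussion

Without time stamps or interaction, the matching guarantee of Song et al. extends to memoryless video lengths and no further. Covering remains possible at a polynomial price. Three questions are left open.

- Our lower bounds concern the forward phase and imitation. They do not establish hardness of reward maximization under the additional assumption of all-policy $Q^\pi$-realizability.
- The number of actions in Theorem 1 depends on $U$ and $\varepsilon$. We do not know whether two suffice.
- The dependence on $\varepsilon$ in Theorem 4 may not be optimal, and we have not optimized the polynomial sample bounds.

## A Proof of Hardness

### A.1 Networks

Fix an integer $L\ge1$. A *network* has $V$ nodes, including a start node and an absorbing sink, and a set of *junctions*. Each junction owns four nodes: entrances $0,1$ and exits $0,1$. A walker at an entrance appears at one of that junction's exits $2L+2$ steps later. At every other node it moves by a fixed Markov kernel. These kernel moves form no cycle except the loop at the sink.

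The *straight walk* always takes exit $\iota$ after entrance $\iota$. Suppose it enters junctions at most $J$ times. Let $e_{j,\iota}(t)$ be its probability of being at entrance $\iota$ of junction $j$ at time $t$. For $1\le h\le L$, define

$$p_{j,h}=\frac{\sum_te_{j,1}(t)\,w_{t+L+1+h}}{\sum_t\big(e_{j,0}(t)+e_{j,1}(t)\big)w_{t+L+1+h}}.$$

For a prime $A\ge3$ and $0\le\zeta\le1/(A-1)$, call the network *$(A,\zeta)$-regular* if these ratios are defined and, for all $j$ and $h$,

$$\frac1{A-1}\le p_{j,h}\le1-\frac1{A-1},\qquad\sum_{h=1}^{L-1}|p_{j,h+1}-p_{j,h}|\le\zeta.\tag{2}$$

A *scattered walk* is any walk that, at each passage of junction $j$, takes exit $1$ with probability in $[p_{j,L}-\zeta,\,p_{j,L}+\zeta]$ given its past.

**Lemma A.1.** Take an $(A,\zeta)$-regular network, a set $Z$ of nodes excluding the sink, and positive integers $B,R,N,n_{\mathsf{off}}$. Suppose every scattered walk has probability at most $u$ of visiting $Z$ or entering junctions more than $B$ times. Then there is a family with $A$ actions,

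$$|\Pi|\le A^{2L},\qquad\log|\mathcal G|=O\big((R+J)(V+L)L\log A\big),$$

and an indicator $g_Z\in\mathcal G$ with the following properties.

1. $\mu(g_Z)=\sum_tw_t\Pr(\text{the straight walk is in }Z\text{ at time }t)$.
2. For every learner using $N$ episodes, on some instance and with probability at least $9/10$, the returned procedure visits $\{g_Z=1\}$ with probability at most

$$u+\frac{J+B}{R}+40(N+1)(R+J)e^{-L/A}.$$

### A.2 Proof of Lemma A.1

**Construction.** The actions are the elements of $\mathbb F_A$. An instance is indexed by $\theta\in\Theta=\mathbb F_A^{2L}$ and a bijection $\sigma:\{0,1\}\times[X]\to[2X]$. The integer $X$ is chosen below.

The MDP follows the network, and actions have no effect at nodes. Every state other than the sink also shows a counter $c\in[R+J]$. Its initial value $c_0$ is uniform on $[R]$, and it increases by one whenever a junction is completed. An entrance with $c=R+J$ leads to the sink. If $J\le c\le R$, the junction is *active*. For the remaining counter values, it is a plain path from entrance $\iota$ to exit $\iota$.

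An active junction consists of a lock followed by a mixer. Its states show $j$ and $c$, which we omit from the notation.

*Lock.* The state at step $i=1,\dots,L$ is $(\iota,i,\sigma(f,x))$. Here $\iota$ is the entrance, $f$ is a flag, and $x\in[X]$ is drawn uniformly afresh. We call $\sigma(f,x)$ the *token*. The flag starts at $1$, and action $a$ at step $i$ replaces it by $f\cdot\mathbf 1\{a=\theta_i\}$.

*Mixer.* The state at depth $h=0,\dots,L$ is $(f,h,v,y)$. Here $f$ is the final flag of the lock, $v\in[0,1]^\Theta$, and $y\in\Theta$ is drawn uniformly afresh. At depth $0$, every coordinate of $v$ equals $\iota$. Define

$$\kappa(0)=1,\qquad\kappa(1)=0,\qquad\kappa(b)=-\frac1{A-2}\quad\text{for all other }b\in\mathbb F_A.$$

From depth $h<L$, the next vector $v'$ is formed as follows.

- If $f=1$, then $v'_\theta=v_\theta$, and the other coordinates are independent Bernoulli$(p_{h+1})$ variables.
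- If $f=0$, then action $a$ gives, for every $\phi\in\Theta$,
$$v'_\phi=p_{h+1}+\kappa\big(a-\langle y,\phi\rangle\big)(v_\phi-p_{h+1}).$$

The first condition in (2) keeps $v'$ in $[0,1]^\Theta$. At depth $L$ there are two exit rules.

- **(E1)** If $f=0$ and $|v_\theta-p_L|\le\zeta$, exit $1$ has probability $p_L+\zeta$ under action $1$, and $p_L-\zeta$ under any other action.
- **(E2)** Otherwise, exit $1$ has probability $v_\theta$.

For $f=1$ we include all binary vectors $v$. For $f=0$ we include the finitely many vectors that the recursion generates. The state space is therefore finite and independent of $(\theta,\sigma)$.

The demonstrator $\pi_\theta$ plays $\theta_i$ in the lock and $\langle y,\theta\rangle$ at depths $h<L$. Under (E1), it mixes actions $0$ and $1$ so that exit $1$ has probability $v_\theta$. Elsewhere it plays $0$. Put $\Pi=\{\pi_\theta:\theta\in\Theta\}$.

Along the demonstrator's own trajectory, $f=1$ and $v_\theta=\iota$, and every entrance has $c<R+J$. It therefore performs the straight walk. This proves claim 1, with $g_Z$ the indicator of being at a node of $Z$.

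**Completeness.** If $\phi\ne\theta$, then $\langle y,\theta-\phi\rangle$ is uniform on $\mathbb F_A$, where $\kappa$ has mean zero. Hence under $\pi_\theta$, averaging over $y$, both flags give

$$\mathbb E[v'_\theta\mid v]=v_\theta,\qquad\mathbb E[v'_\phi\mid v]=p_{h+1}\quad(\phi\ne\theta).\tag{3}$$

Call a function $g$ *balanced* if it meets two conditions:

- It ignores tokens.
- In each mixer layer, $\mathbb E_y\,g(f,h,v,y)$ is given by one affine function of $v$, the same for both flags.

The function $g_Z$ is balanced. We claim that if $g$ is balanced, then its backup under $\pi_\theta$ in instance $(\theta,\sigma)$ is balanced and independent of $\sigma$. There are four cases.

- At depth $h<L$, apply (3) to the affine function of the next layer.
- At depth $L$, the backup is $v_\theta\,g(\text{exit }1)+(1-v_\theta)\,g(\text{exit }0)$ under either exit rule.
- At the last lock step, the backup is the depth-$0$ affine function evaluated at $v\equiv\iota$, whatever the flag.
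- At all remaining states, $\sigma$ and the flag affect only the next token, which $g$ ignores.

We may therefore write $\mathcal T_\theta$ for this backup and define

$$\mathcal G=\{\mathcal T_{\theta^1}\cdots\mathcal T_{\theta^i}g_Z:\ i\ge0,\ \theta^1,\dots,\theta^i\in\Theta\}.$$

This class is $[0,1]$-valued and complete in every instance. Because of the counter, any sequence of transitions reaches the sink within $D=(R+J)(V+2L+2)$ steps, even if it mixes instances. Products of $D$ or more backups thus send $g_Z$ to zero, so $|\mathcal G|\le1+|\Theta|^D$.

**The frames do not reveal $\theta$.** Consider a frame at depth $h\ge1$ of an active junction $j$ with counter $c$. The demonstrator's $i$-th passage has counter $c$ exactly when $c_0=c-i+1$. Since $J\le c\le R$, this has probability $1/R$ for every $i\le J$. Consequently

$$\Pr(v_\theta=1\mid j,c,h)=p_{j,h}.$$

The other coordinates are independent Bernoulli$(p_{j,h})$ variables, independent of $v_\theta$. So $v$ has the product law Bernoulli$(p_{j,h})^{\otimes\Theta}$, whatever $\theta$ is. All other features of a frame, apart from tokens, have laws independent of $(\theta,\sigma)$ by construction.

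**The episodes do not reveal $\theta$.** Define a *reference MDP* in which every mixer starts with $f=0$ and always uses the probabilities of (E1). The offline frames are unchanged. Say that a passage of an active junction *leaks* if either of the following occurs:

- Its lock actions are $\theta_1,\dots,\theta_L$.
- Its mixer actions satisfy $a_h-\langle y_h,\theta\rangle\ne1$ for all $h=0,\dots,L-1$.

Suppose a passage does not leak. Then $f=0$, and some step sets $v_\theta=p_{h+1}$. Since $|\kappa|\le1$, condition (2) gives $|v_\theta-p_L|\le\zeta$ at depth $L$. The true and reference MDPs therefore agree until the first leak.

Draw $\theta$ and $\sigma$ uniformly and independently. In the reference MDP, consider the frames, the $N$ episodes and one run of the returned procedure. Together they contain at most

$$Q=n_{\mathsf{off}}+(N+1)(R+J)L$$

tokens. Drawing their indices $x$ without replacement changes the experiment by at most $Q^2/X$ in total variation. Choose $X\ge Q^2e^{L/A}$.

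After this change, each token is uniform among the unused tokens, whatever the flags. The whole transcript is then independent of $\theta$. For each passage:

- The lock actions are correct with probability $A^{-L}$.
- The vectors $y_0,\dots,y_{L-1}$ are linearly dependent with probability at most $A^{-L}$.
- If they are independent, $(a_h-\langle y_h,\theta\rangle)_{h<L}$ is uniform given the transcript. It avoids the value $1$ with probability $(1-1/A)^L$.

Each of these probabilities is at most $e^{-L/A}$. By a union bound, the probability of any leak in the true experiment is at most

$$\alpha=4(N+1)(R+J)e^{-L/A}.$$

By Markov's inequality and averaging, there is an instance on which, with probability at least $9/10$, the returned procedure has leak probability at most $10\alpha$.

Finally, run any fixed procedure in the reference MDP, continuing arbitrarily after it stops. Except with probability $(J+B)/R$, we have $J\le c_0\le R-B+1$. In that case its first $B$ junctions are active, so it follows a scattered walk until its $(B+1)$-st entrance. It thus visits $Z$ with probability at most $u+(J+B)/R$. Adding $10\alpha$ proves claim 2. ∎

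### A.3 Proof of Theorem 1

We may assume $\varepsilon<1$. Put $\epsilon_0=\varepsilon/9$.

**The partition.** The supremum defining $\Delta(U)$ may be restricted to subsets of $(0,x^*)$, where $x^*=\sup\{x:S(x)>0\}$. Under both laws at once, such sets are approximated by finite unions of intervals whose endpoints are continuity points of $S$ below $x^*$. So there are continuity points $0=x_0<\dots<x_m$ with $S(x_m)>0$, and a set $I\subseteq[m]$, for which $E=\bigcup_{i\in I}(x_{i-1},x_i]$ satisfies

$$\int_ES-\Pr(U\in E)\ge\Delta(U)-\epsilon_0.\tag{4}$$

Continuity at $0$ is one-sided and follows from $U>0$. Set $\eta=\epsilon_0/m$, and choose $n$ with $(m+1/\eta)(1-\eta)^n\le\epsilon_0$.

**The network.** Stage $i\in[m]$ has junctions $1,\dots,n$ and a *room*, which is a path of $\lfloor(x_i-x_{i-1})H\rfloor$ nodes. A stage begins at entrance $1$ of its first junction, and the walk begins at stage $1$. The links are as follows.

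- Exit $1$ of junction $j$ leads to entrance $1$ of junction $j+1$, or to the room if $j=n$.
- The end of the room leads to the sink with probability $\eta$, and otherwise to entrance $0$ of junction $n$.
- Exit $0$ of junction $j$ leads to entrance $0$ of junction $j-1$, or to the next stage if $j=1$. The last stage is followed by the sink.

Let $Z$ be the union of the rooms indexed by $I$. The straight walk has $J=2mn$.

**An ideal walk.** Put

$$r_i=(1-\eta)\frac{S(x_i)}{S(x_{i-1})}\in(0,1-\eta].$$

The *ideal walk* takes exit $1$ with probability $1/(1+r_i)$ throughout stage $i$. By the gambler's ruin formula, from junction $j$ it leaves the stage before entering the room with probability

$$\frac{r_i^j-r_i^{n+1}}{1-r_i^{n+1}}\le r_i^j.$$

Hence the probability that room $i$ is the first room it visits is at most

$$\Big(\prod_{i'<i}r_{i'}\Big)\frac{1-r_i}{1-r_i^{n+1}}\le S(x_{i-1})\big(1-r_i+r_i^{n+1}\big)\le S(x_{i-1})-S(x_i)+\eta+(1-\eta)^n.$$

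To visit a second, different room, it must leave a stage after visiting that stage's room. The expected number of returns from rooms is at most $1/\eta$. After each return, it leaves the stage before re-entering the room with probability at most $(1-\eta)^n$. Altogether, the ideal walk visits $Z$ with probability at most $\Pr(U\in E)+2\epsilon_0$.

Its sequence of junctions is a finite absorbing chain that does not depend on $H$ or $L$. Choose $B$ so that it makes more than $B$ passages with probability at most $\epsilon_0$. Then fix an integer $R\ge(J+B)/\epsilon_0$, a prime $A$ and a number $\zeta$ with

$$\frac1{A-1}<\min_i\frac{r_i}{1+r_i},\qquad\zeta=\min\Big\{\frac{\epsilon_0}{2B},\frac1{A-1}\Big\}.$$

**Regularity.** Let $L=\lfloor bH\rfloor$ for a small constant $b>0$. For large $H$, the straight walk's inward passages in stage $i$ occur within $3JbH$ of time $x_{i-1}H$. Its outward passages occur within $3JbH$ of time $x_iH$. Given survival, these times are deterministic.

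Let $t$ and $t'$ be the inward and outward times at depth $h$ of a junction in stage $i$. Since $w_t=S(t/H)/\mathbb E\ell$,

$$\frac{1-p_h}{p_h}=(1-\eta)\frac{S(t'/H)}{S(t/H)}.$$

By continuity at $x_{i-1}$ and $x_i$, this tends to $r_i$ as $b\to0$, uniformly in $h$. Its logarithm is a difference of two monotone functions of $h$, and the total variation of each tends to zero. We can therefore fix $b$ so that the network is $(A,\zeta)$-regular and $|p_L-1/(1+r_i)|\le\zeta$ at every junction.

**Conclusion.** Any scattered walk can be coupled with the ideal walk for $B$ passages, failing with probability at most $2B\zeta\le\epsilon_0$. So Lemma A.1 applies with $u=\Pr(U\in E)+4\epsilon_0$.

Take $c=b/A$. For $N\le2^{cH}$, the last term in the lemma tends to zero as $H\to\infty$. For large $H$, on some instance and with probability at least $9/10$,

$$\nu(g_Z)\le\Pr(U\in E)+6\epsilon_0.$$

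The straight walk reaches every room with probability at least $1-m\eta=1-\epsilon_0$. Its stay in room $i$ starts within $3JbH$ of time $x_{i-1}H$. Also $H\le\mathbb E\ell\le H+1$. If $b$ was chosen small enough, comparing sums with integrals gives

$$\mu(g_Z)\ge\int_ES-2\epsilon_0.$$

With (4), we obtain $\mu(g_Z)-\nu(g_Z)\ge\Delta(U)-9\epsilon_0$. The class sizes follow because $R$, $J$ and $A$ are constants and $V,L=O(H)$. ∎

### A.4 Proof of Theorem 2

Use one stage of the preceding network, with $\eta=0$ and a room $Z$ of $\lceil H/2\rceil$ nodes. Set

$$L=\big\lceil3\ln\big(200(N+1)H^4\big)\big\rceil,\qquad n=\Big\lfloor\frac H{8L+12}\Big\rfloor.$$

For small enough $c$ and large $H$, we have $n\ge1$ and $n=\Theta(H/\log(NH))$.

The straight walk reaches the sink at time $2n(2L+3)+\lceil H/2\rceil\le H$. All earlier times have weight $1/H$. Thus every $p_{j,h}$ equals $1/2$, the network is $(3,0)$-regular, and $\mu(g_Z)\ge1/2$.

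A scattered walk is now a simple random walk started at $1$. It reaches $n+1$ before $0$ with probability $1/(n+1)$, and takes $n$ steps in expectation to reach one of them. With $B=n^2$, we may take $u=2/n$.

Apply Lemma A.1 with $J=2n$ and $R=3n^3$. The returned procedure visits $Z$ with probability at most

$$\frac2n+\frac1n+200(N+1)n^3e^{-L/3}\le\frac4n.$$

A $(K,1/4)$-cover must satisfy $1/2\le4K/n+1/4$, so $K\ge n/16$. Finally, $\log|\Pi|=O(L)$ and $\log|\mathcal G|=O(n^3HL)=O(H^4)$. ∎

## B Proof of the Guarantees for Algorithm 1

We use the following parameters, where $\xi$ is the estimation accuracy.

| | $\beta$ | $\lambda$ | $k$ | $\xi$ | $\tau$ | $\rho$ |
|---|---|---|---|---|---|---|
| Matching | $0$ | $w_0=1/\mathbb E\ell$ | $1$ | $\lambda\varepsilon/8$ | $\Delta_\ell+\varepsilon-\xi$ | $\lambda\varepsilon/2$ |
| Covering | $1$ | $\varepsilon/(1024M^2)$ | $2w_0/\lambda$ | $\lambda\varepsilon/32$ | $\varepsilon/2-\xi$ | $\lambda\varepsilon/(8k)$ |

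The class $\overline{\mathcal G}$ is closed under $\mathcal T$, because $\mathcal T$ is linear and preserves constants.

**Lemma B.1.** Fix a stationary $\pi$, and write $\nu=\nu^\pi$, $\Phi=\Phi_\pi$ and $\Phi^*=\max_{\overline{\mathcal G}}\Phi$. Under either parameter choice, suppose $g\in\overline{\mathcal G}$ satisfies $\Phi(g)\ge\Phi^*-2\xi$ and $\Phi(g)\ge\tau-\xi$. Then

$$\Gamma:=\nu(\mathcal Tg-P^\pi g)\ge\rho.$$

**Proof for matching.** We have $w_{t+1}-\gamma w_t=\lambda\big(w_t-\Pr(\ell-1=t)\big)$. Since $0\le g\le1$, it follows that

$$\mu(g)\le\lambda P_0(g)+\gamma\mu(\mathcal Tg)+\lambda\Delta_\ell.$$

Subtracting (1) gives

$$\Phi^*-2\xi\le\Phi(g)\le\gamma\Phi(\mathcal Tg)+\gamma\Gamma+\lambda\Delta_\ell.$$

Now use $\Phi(\mathcal Tg)\le\Phi^*$ and $\Phi^*\ge\Delta_\ell+\varepsilon-2\xi$. They yield $\gamma\Gamma\ge\lambda\varepsilon-4\xi=\rho$. ∎

**Proof for covering.** Let $z=\mu(g)$. Since $\Phi(g)\ge\varepsilon/4$, we have $z\ge\varepsilon/4$ and $k\nu(g)\le z$. Define

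$$D_1=\mu\big((g-\mathcal Tg)^2\big),\qquad D_2=\mu\big(\mathcal T(g^2)-(\mathcal Tg)^2\big).$$

Their sum is the mean squared increment of $g$ along the demonstrator's trajectory:

$$\mathcal E:=D_1+D_2=\sum_tw_t\,\mathbb E\big(g(s_{t+1})-g(s_t)\big)^2.$$

*Step 1: large increments force a large $\Gamma$.* The midpoint of $g$ and $\mathcal Tg$ lies in $\overline{\mathcal G}$. Its objective value is $\frac12(\Phi(g)+\Phi(\mathcal Tg))+D_1/8$, and this is at most $\Phi(g)+2\xi$. Hence

$$\Phi(\mathcal Tg)-\Phi(g)\le4\xi-D_1/4.$$

Because $w$ is non-increasing, every $f\ge0$ satisfies $\mu(\mathcal Tf)\ge\mu(f)-w_0P_0(f)$. Taking $f=g-g^2/2$ gives

$$\Phi(\mathcal Tg)-\Phi(g)\ge D_2/2-w_0P_0(g)-k\nu(\mathcal Tg-g).$$

Together these show that $k\nu(\mathcal Tg-g)\ge\mathcal E/4-w_0P_0(g)-4\xi$. Using (1), $k\lambda=2w_0$ and $\gamma\ge1/2$, we obtain

$$\begin{aligned}\gamma k\Gamma&=\gamma k\nu(\mathcal Tg-g)-\lambda k\nu(g)+2w_0P_0(g)\\&\ge\mathcal E/8+w_0P_0(g)-\lambda z-4\xi.\end{aligned}\tag{5}$$

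*Step 2: $g$ starts large or has large increments.* For $t<M$, write $g(s_t)$ as $g(s_0)$ plus its increments. The times $t\ge M$ contribute at most $\varepsilon/8\le z/2$ to $\mu(g)$. Monotonicity of $w$ and the Cauchy–Schwarz inequality give

$$z\le\frac z2+P_0(g)+M\sum_tw_t\,\mathbb E|g(s_{t+1})-g(s_t)|\le\frac z2+P_0(g)+M\sqrt{\mathcal E}.$$

So either $P_0(g)\ge z/4$ or $\mathcal E\ge z^2/(16M^2)$. Also $Mw_0\ge1-\varepsilon/8\ge1/2$. In both cases,

$$\mathcal E/8+w_0P_0(g)\ge\frac{z^2}{128M^2}\ge2\lambda z.$$

By (5), $\gamma k\Gamma\ge\lambda z-4\xi\ge\lambda\varepsilon/8$. Therefore $\Gamma\ge\rho$. ∎

**Proof of Theorems 3 and 4.** Let $r_{\max}=1+\lfloor2\ln|\Pi|/\rho^2\rfloor$. Use $O(\xi^{-2}\log(2|\mathcal G|/\delta))$ frames, and batches of size

$$O\Big(\big(k^2\xi^{-2}+A\rho^{-2}\big)\log\frac{2r_{\max}|\mathcal G||\Pi|}{\delta}\Big).$$

Apply Hoeffding's inequality to the generators of $\overline{\mathcal G}$ and to their pairwise products. Apply Bernstein's inequality to the importance-weighted terms, whose range and variance are at most $A$. The bounds extend to the convex hull by linearity and bilinearity. With probability $1-\delta$, in each of the first $r_{\max}$ rounds:

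- The empirical objective is uniformly within $\xi$ of $\Phi_{\pi_r}$.
- For every $\pi\in\Pi$, we have $|\hat u_r(\pi)-\nu^{\pi_r}(P^\pi g_r)|\le\rho/4$.

In any round that does not return, Lemma B.1 applies to $g_r$. Since $P^\pi g$ is linear in $\pi$,

$$\hat u_r(\pi^{\mathsf e})-\sum_\pi q_r(\pi)\hat u_r(\pi)\ge\rho/2.$$

Exponential weights with rate $\eta$ and payoffs in $[0,1]$ has regret at most $\ln|\Pi|/\eta+\eta r/8$ after $r$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With $\eta=2\rho$, a run of $r$ non-returning rounds therefore satisfies $r\le2\ln|\Pi|/\rho^2$. So the algorithm returns within $r_{\max}$ rounds, and at that point $\Phi^*\le\tau+\xi$.

For matching, $\overline{\mathcal G}$ contains both $g$ and $1-g$ for every $g\in\mathcal G$, so the error is at most $\Delta_\ell+\varepsilon$. For covering, $g-g^2/2\ge g/2$ gives $\mu(g)\le2k\nu(g)+\varepsilon$, and $2k$ is the stated factor. Substituting the parameters gives the sample bounds. Each episode has expected length $1/\lambda$.

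It remains to bound $\Delta_\ell$. For geometric $\ell$, we have $w_t=\Pr(\ell-1=t)$ for all $t$. For $\ell=\lceil HU\rceil$, let $w'_t=\int_{t/H}^{(t+1)/H}S$. The map $x\mapsto\lceil Hx\rceil-1$ sends $U$ to $\ell-1$ and the density $S$ to $w'$, so these two laws are within $\Delta(U)$ in total variation. Moreover,

$$w'_t\le S(t/H)/H\le(1+1/H)\,w_t,$$

so $w'$ is within $1/H$ of $w$. Hence $\Delta_\ell\le\Delta(U)+1/H$. ∎
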